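# When Does Weak Learning Imply Sample Compression? Coins, Dice, and Balls of Radius Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary concept class is learnable if and only if its samples can be compressed to a bounded number of examples. This equivalence is known to fail for partial concepts and for list learning, but these failures have remained separate counterexamples. We determine when it holds, for all cost-sensitive and multi-objective guarantees over a finite label space.

Given a guarantee, join two labels if a random guess meets the guarantee whenever the true label is one of the two. We prove that every class learnable under one guarantee has bounded compression under a second if and only if a die meets the second guarantee on every ball of radius two in this graph. In particular, learning implies bounded compression at the same guarantee only when the task is ordinary classification with some labels merged.

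Our lower bounds allow any amount of side information. For every $k\ge3$ they give a class with $k$ labels that is learnable with lists of size two, but for which excluding even one label requires keeping $\Omega(\log m)$ of $m$ examples. This matches the number of examples used by boosting. The proofs combine structural Ramsey theory with dominated digraphs of large girth.

**Keywords:** boosting, sample compression, cost-sensitive learning, list learning, Ramsey theory.

## 1 Introduction

A boosting algorithm is also a compression algorithm. Its output fits all $m$ training examples and is determined by the $O(\log m)$ examples shown to the weak learner. For binary classification, Moran and Yehudayoff [2016] removed the dependence on $m$. This answered a question of Littlestone and Warmuth [1986] and showed that weak learning, strong learning and bounded compression are equivalent.

Bressan et al. [2025a] extended the first of these equivalences to arbitrary costs and to multiple objectives. They showed that a guarantee is described by the sets of labels on which a die can meet it, and that these sets determine how far it can be boosted. Their generalization bounds rest on compression of size $O(\log m)$.

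The second equivalence is more fragile. It fails for partial concepts [Alon et al., 2021], for infinitely many labels [Pabbaraju, 2024], and for lists [Hanneke et al., 2024]. It survives in regression if some accuracy is given up [Hanneke et al., 2019]. This leads to our question:

<p align="center"><i>Which learning guarantees imply which compression guarantees?</i></p>

We answer it for every finite label space.

- *A characterization.* Boostability depends on sets of labels of all sizes. For compression, the assumed guarantee matters only through its *pairs* of labels, which form a graph. Bounded compression can always locate the true label within a ball of radius two in this graph, and in general it can do no better (Theorem A).
- *A tight rate.* If the desired guarantee fails already on a ball of radius one, then $\Omega(\log m)$ examples must be kept (Theorem B). This covers every intermediate threshold of the 0-1 loss.
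- *Side information does not help.* The earlier lower bounds cited above count codes, so they need the side information to be short. Ours hold when its length is any function of $m$.

**Organization.** Section 2 states the results. Section 3 relates learnability to cubes of labels. Section 4 gives the compression scheme, and Section 5 proves the lower bounds. Appendix A discusses related work.

## 2 Main Results

Let $\mathcal X$ be a domain, $\mathcal Y=[k]$, and $\mathcal F\subseteq\mathcal Y^{\mathcal X}$. A *cost* is a map $w:\mathcal Y^2\to[0,1]$ with $w(y,y)=0$. For distributions $p,q$ on $\mathcal Y$, write $w(p,q)$ for the expected cost when the prediction and the true label are drawn independently from $p$ and $q$.

A *guarantee* is a pair $g=(\boldsymbol w,\boldsymbol z)$ of costs $w_1,\dots,w_r$ and bounds $z_1,\dots,z_r\ge0$. The class $\mathcal F$ is *$g$-learnable* if some algorithm satisfies the following for all $\epsilon,\delta>0$, all $f\in\mathcal F$ and all distributions $\mathcal D$. From $m_0(\epsilon,\delta)$ examples it returns a possibly randomized predictor $h$ such that, with probability at least $1-\delta$,
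$$\mathbb E_{x\sim\mathcal D}\,w_i(h(x),f(x))\le z_i+\epsilon\qquad\text{for all } i.$$

**Definition 1** (Attainable sets [Bressan et al., 2025a]). A set $J\subseteq\mathcal Y$ is *$g$-attainable* if for every distribution $q$ on $J$ there is a distribution $p$ on $\mathcal Y$ with $w_i(p,q)\le z_i$ for all $i$.

Singletons are attainable, and so are subsets of attainable sets. For a single cost, $J$ is attainable exactly when $V_J(w)\le z$, where $V_J(w)=\min_p\max_{y\in J}w(p,y)$.

**Definition 2** (Compression). A *$g$-compression scheme* for $\mathcal F$ consists of finite sets $Q_1,Q_2,\dots$ and two maps.

- The *compressor* sends each sample $S$ of $m$ examples, labeled by a member of $\mathcal F$, to a subsample $S'\subseteq S$ and side information $\sigma\in Q_m$.
- The *reconstructor* sends $(S',\sigma)$ to a function $\mu:\mathcal X\to2^{\mathcal Y}$ whose values are $g$-attainable.

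We require $y\in\mu(x)$ for every $(x,y)\in S$. The *kernel size* $s(m)$ is the largest $|S'|$ over samples with at most $m$ examples. The scheme is *bounded* if $s$ is bounded and $\bigcup_mQ_m$ is finite.

For a single cost, this amounts to reconstructing a randomized predictor with expected cost at most $z$ on *every* example of $S$. For the 0-1 loss with $z=0$ it is classical sample compression.

**Definition 3** (Coin graph). The *coin graph* of $g$ has vertex set $\mathcal Y$. Distinct labels $a,b$ are adjacent if $\{a,b\}$ is $g$-attainable. We write $B_\rho(c)$ for the set of labels at distance at most $\rho$ from $c$.

Every graph on $\mathcal Y$ is a coin graph: assign cost $1/2$ to its edges and cost $1$ to its non-edges, and take $z=1/4$.

### 2.1 The characterization

**Theorem A** (From learning to compression). *Let $g,g'$ be guarantees, and take balls in the coin graph of $g$. Exactly one of the following holds.*

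- ***$g$ compresses to $g'$:*** *every $g$-learnable class has a bounded $g'$-compression scheme.*
- ***$g$ does not compress to $g'$:*** *there is a $g$-learnable class for which every $g'$-compression scheme has unbounded kernel size, whatever the sets $Q_m$.*

*The first case holds if and only if $B_2(c)$ is $g'$-attainable for every $c\in\mathcal Y$.*

**Theorem B** (Logarithmic lower bound). *Suppose that $B_1(c)$ is not $g'$-attainable for some $c$. Then there is a $g$-learnable class for which every $g'$-compression scheme has*
$$s(m)\ \ge\ \log_2m-2\log_2\log_2m-\log_2k-O(1).$$

Consider a single cost, with $g=(w,z)$ and $g'=(w,z')$. Let $v$ be the largest value $V_J(w)$ that is at most $z$. This is the threshold down to which Bressan et al. [2025a] boost. Put
$$\beta_\rho=\max_{c\in\mathcal Y}V_{B_\rho(c)}(w).$$
Attainable sets are cliques of the coin graph, so $v\le\beta_1\le\beta_2$. Together with the $O(\log m)$ examples kept by their booster, our theorems give the following worst case over $(w,z)$-learnable classes.

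| Target $z'$ | Learnable? | Examples that must be kept |
|---|---|---|
| $z'<v$ | not in general | — |
| $v\le z'<\beta_1$ | yes | $\Theta(\log m)$ |
| $\beta_1\le z'<\beta_2$ | yes | unbounded, and $O(\log m)$ |
| $z'\ge\beta_2$ | yes | $O(1)$ |

### 2.2 Consequences

**Corollary 4** (Compression without loss). *A guarantee $g$ compresses to itself if and only if the $g$-attainable sets are exactly the subsets of the blocks of some partition of $\mathcal Y$.*

*Proof.* If all balls of radius two are attainable, they are cliques. No two labels are then at distance exactly two, so each component of the coin graph equals a ball and is attainable. Every attainable set is a clique and hence lies in a component. Conversely, given such a partition, the balls are its blocks. ∎

**Corollary 5** (Lists). *For every $k\ge3$ there is a class with $k$ labels that is learnable with lists of size $2$, and for which every compression scheme with lists of size $k-1$ has kernel size $\Omega(\log m)$.*

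**Corollary 6** (Partial concepts). *There is a partial concept class of VC dimension $1$ for which every compression scheme has kernel size $\Omega(\log m)$, whatever the amount of side information.*

Both corollaries are proved at the end of Section 5. By Corollary 5, the intermediate thresholds $\frac12,\frac23,\dots,\frac{k-2}{k-1}$ of multiclass boosting imply no nontrivial bounded compression at all.

**What is left open.** Theorem A decides whether bounded compression exists, but does not give its optimal size. Our scheme is exponential in the relevant dimension, and we make no progress on the conjecture that binary classes have schemes of linear size. We also do not know the exact rate in the third row of the table.

## 3 Learnability and Cubes

An *$\{a,b\}$-cube* of $\mathcal F$ is a finite set of points on which $\mathcal F$ realizes every labeling with values in $\{a,b\}$. For a graph $G$ on the labels, let $d_G(\mathcal F)$ be the supremum of the sizes of $\{a,b\}$-cubes over distinct nonadjacent $a,b$.

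For each such pair, let $\mathcal F_{ab}$ be the partial concept class obtained by replacing all labels other than $a,b$ with the undefined symbol $\star$. Its VC dimension is at most $d_G(\mathcal F)$. We use two results of Alon et al. [2021] on partial classes of VC dimension at most $D$, where $D\ge1$.

- **(P1)** They are PAC learnable, by an algorithm that outputs total classifiers.
- **(P2)** On any $n\ge2$ points, there are $n^{O(D\log n)}$ total binary functions such that each partial concept agrees with one of them wherever it is defined.

The next lemma is a special case of the cube characterization of Bressan et al. [2025b]. We include a short proof.

**Lemma 7.**

1. *If $\mathcal F$ is $g$-learnable and $G$ is the coin graph of $g$, then $d_G(\mathcal F)<\infty$.*
2. *Let $T$ be a graph on $J\subseteq\mathcal Y$ whose cliques are $g$-attainable, and let $\mathcal F\subseteq J^{\mathcal X}$ satisfy $d_T(\mathcal F)<\infty$. Then $\mathcal F$ is learnable with lists that are cliques of $T$, and it is $g$-learnable.*

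*Proof.* (1) Suppose that $\{a,b\}$ is not attainable. By compactness, there are a distribution $q$ on $\{a,b\}$ and an $\eta>0$ such that $\max_i(w_i(p,q)-z_i)\ge\eta$ for all $p$.

Run the learner with $\epsilon=\delta=\eta/4$ and $m_0=m_0(\epsilon,\delta)$ examples. Its expected $i$-th loss is at most $z_i+\eta/2$. Now take the uniform distribution on an $\{a,b\}$-cube of size $n$, and label its points independently from $q$. The test point is unseen with probability at least $1-m_0/n$. Given this event, its label has law $q$ and is independent of the prediction. So for some $i$ the expected $i$-th loss is at least $z_i+\eta-m_0/n$. Hence $n\le2m_0/\eta$.

(2) For every non-edge $\{a,b\}$ of $T$, apply (P1) to the examples labeled $a$ or $b$. With high probability this gives $h_{ab}:\mathcal X\to\{a,b\}$ with
$$\Pr[f(x)\in\{a,b\},\ h_{ab}(x)\ne f(x)]\le\epsilon.$$
Indeed, either these two labels have total mass below $\epsilon$, or a large sample contains enough of them.

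Let $\mu(x)$ be $J$ with the following labels deleted: for every non-edge $\{a,b\}$, the one that $h_{ab}(x)$ does not predict. Then $\mu(x)$ is a clique, and it misses $f(x)$ with probability at most $k^2\epsilon$.

On a fresh sample, estimate for each clique $L$ the law of $f(x)$ conditioned on $f(x)\in\mu(x)=L$. When $\mu(x)=L$, predict with the die that Definition 1 provides for this estimate. As the sample grows, the estimation error, weighted by the probabilities of the conditioning events, tends to zero uniformly. So every loss is at most $z_i+O(k^2\epsilon)$ with high probability. ∎

## 4 Compressing to Balls of Radius Two

Fix a graph $G$ on $\mathcal Y$. For $A\subseteq\mathcal Y$, let $N[A]$ consist of $A$ and all its neighbors. We prove the following theorem, which together with Lemma 7(1) gives the positive part of Theorem A.

**Theorem 8.** *Let $d\ge1$ and $d_G(\mathcal F)\le d$. Then $\mathcal F$ has a compression scheme whose lists are balls of radius two in $G$, and which uses $2^d\,\mathrm{poly}(d,k)$ examples and bits.*

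We follow the minimax and sparsification argument of Moran and Yehudayoff [2016]. It applies uniform convergence twice, once to the class and once to its dual. Here uniform convergence holds only up to one step in $G$, which is why the radius is two.

**Lemma 9** (Sampling up to one step). *For all $D\ge1$ and $\epsilon\in(0,1)$ there is $n=n(D,\epsilon)=\widetilde O(k^2D/\epsilon^2)$ with the following property. Let $\Omega$ be finite, let $\mathcal H\subseteq\mathcal Y^\Omega$ satisfy $d_G(\mathcal H)\le D$, and let $P$ be a distribution on $\Omega$. Then there are $\omega_1,\dots,\omega_n\in\Omega$ whose empirical distribution $P_n$ satisfies, for all $h\in\mathcal H$ and $A\subseteq\mathcal Y$,*
$$P(h\in A)\le P_n(h\in N[A])+\epsilon,\qquad P_n(h\in A)\le P(h\in N[A])+\epsilon.\tag{1}$$

*Proof.* On any set of at most $2n$ points, apply (P2) to each $\mathcal H_{ab}$ and delete labels as in Lemma 7(2). This gives a family of at most $M=\exp(O(k^2D\log^2(2n)))$ clique-valued list functions, such that each $h\in\mathcal H$ lies pointwise in one of them. If $h$ lies in $\mu$, then
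$$\mathbb 1[h(\omega)\in A]\ \le\ \mathbb 1[\mu(\omega)\cap A\ne\emptyset]\ \le\ \mathbb 1[h(\omega)\in N[A]].$$

Draw two independent samples of size $n$ from $P$, with empirical distributions $P_n$ and $P_n'$. Choose the family above as a function of the set of sampled points. By Jensen's inequality,
$$\mathbb E\max_{h,A}\big[P(h\in A)-P_n(h\in N[A])\big]\le\mathbb E\max_{\mu,A}\big[P'_n(\mu\cap A\ne\emptyset)-P_n(\mu\cap A\ne\emptyset)\big].$$
Swapping the $i$-th points of the two samples changes neither their joint law nor the family. So the right side is an expected maximum of at most $2^kM$ averages of $n$ randomly signed numbers in $[-1,1]$. It is therefore at most $\sqrt{2\ln(2^kM)/n}$.

The same bound holds for $\mathbb E\max_{h,A}[P_n(h\in A)-P(h\in N[A])]$. Both maxima are nonnegative, as $A=\emptyset$ shows. Choose $n$ so that their expectations sum to at most $\epsilon$. Then some sample satisfies (1). ∎

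*Proof of Theorem 8.* Put $\epsilon=1/(3k)$, $n=n(d,\epsilon)$ and $n^*=n(2^{d+1},\epsilon)$. For every realizable sample $S'$, fix in advance a function $h_{S'}\in\mathcal F$ consistent with it. Given $S$, let
$$\mathcal H_S=\{h_{S'}:S'\subseteq S,\ |S'|\le kn\}.$$

*The first step.* Let $\nu$ be a distribution on $S$. For each label $y$ of positive mass, apply Lemma 9 to $\mathcal F$ restricted to the examples labeled $y$, under the conditional distribution $\nu_y$. Let $S'$ be the union of the resulting samples.

The function $h_{S'}$ equals $y$ on the sample chosen for $y$. Also, $y\notin N[A]$ for $A=\mathcal Y\setminus B_1(y)$. The first inequality in (1) thus gives $\nu_y(h_{S'}\notin B_1(y))\le\epsilon$. Averaging over $y$, we get $\Pr_{(x,y)\sim\nu}[h_{S'}(x)\notin B_1(y)]\le\epsilon$. By the minimax theorem, there is a distribution $P$ on $\mathcal H_S$ with
$$\Pr_{h\sim P}[h(x)\notin B_1(y)]\le\epsilon\qquad\text{for all }(x,y)\in S.\tag{2}$$

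*The second step.* Consider the dual class of maps $h\mapsto h(x)$ on $\Omega=\mathcal H_S$. For nonadjacent $a\neq b$, it has no $\{a,b\}$-cube of size $2^{d+1}$. Otherwise, index the functions of the cube by $\{a,b\}^{d+1}$. The $d+1$ points that realize the coordinate maps would form a cube of $\mathcal F$. This is the argument of Assouad [1983].

Apply Lemma 9 to the dual class and $P$, obtaining $h_1,\dots,h_{n^*}$. Let $c(x)$ be a most frequent label among $h_1(x),\dots,h_{n^*}(x)$, with ties broken by a fixed rule, and define
$$\mu(x)=B_2(c(x)).$$
The second inequality in (1) gives $\Pr_{h\sim P}[h(x)\in B_1(c(x))]\ge1/k-\epsilon>\epsilon$. By (2), the sets $B_1(c(x))$ and $B_1(y)$ therefore intersect for every $(x,y)\in S$. That is, $y\in\mu(x)$.

The compressor keeps the at most $knn^*$ examples that define $h_1,\dots,h_{n^*}$. Using a fixed order on $\mathcal X$, it specifies the $n^*$ subsamples with $O(knn^*\log(knn^*))$ bits. ∎

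## 5 Lower Bounds

Let $J$ be a ball that is not $g'$-attainable. We construct $|J|$ samples that receive the same code and share a point, which has a different label in each sample. The list reconstructed at that point must then contain $J$. Sections 5.1–5.3 do this for an arbitrary finite set $J$ with $|J|\ge2$, using partial functions. Section 5.4 completes these functions to a learnable total class.

### 5.1 Combinatorial tools

A digraph is *$s$-dominated* if for every set $U$ of at most $s$ vertices there is a vertex $v$ with $u\to v$ for all $u\in U$. We use two constructions.

- **(D1)** [Erdős, 1963] For every $s$ there is an $s$-dominated tournament on $O(s^22^s)$ vertices.
- **(D2)** [Anbalagan et al., 2015] For every $s$ and $\ell$ there is a finite $s$-dominated digraph with no directed cycle of length at most $\ell$.

A *red-blue graph* is a finite simple graph with a linear order on its vertices and each edge colored red or blue. An *embedding* is an injection that preserves the order, the edges, their colors, and the non-edges. A *square* consists of four distinct vertices $p,p',r,r'$ such that $pp'$ and $rr'$ are blue and the other four pairs are red.

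Every two vertices of a square are adjacent. So the Ramsey theorem for ordered structures with forbidden irreducible substructures applies, and gives the following.

**Theorem 10** (Nešetřil and Rödl [1977, 1983]). *Let $\mathsf A,\mathsf B$ be square-free red-blue graphs and let $R\ge1$. There is a square-free red-blue graph $\mathsf C$ with the following property. For every $R$-coloring of the embeddings $\mathsf A\to\mathsf C$, there is an embedding $\varphi:\mathsf B\to\mathsf C$ such that the maps $\varphi\circ e$, over all embeddings $e:\mathsf A\to\mathsf B$, have the same color.*

### 5.2 The template and the gadgets

Fix an $s$-dominated digraph on a vertex set $V$, with no loops and no cycles of length two. Fix linear orders on $V$ and $J$.

**The template $\mathsf A$.** A *role* is a pair $(v,y)\in V\times J$. It has one vertex $(v,y,j)$ for each $j\in J$. This vertex is *active* if $j=y$, and *passive* otherwise. The edges are as follows.

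- Two vertices of the same role are joined in blue.
- Two active vertices are joined in red.
- A passive vertex $(v,y,j)$ and an active vertex $(u,y',y')$ are joined in red if $u\ne v$ and $v\not\to u$.

There are no other edges. In particular, no red edge joins two passive vertices. Order the vertices lexicographically by $(v,j,y)$.

**The gadget $\mathsf B_v$.** For $v\in V$, take copies $\mathsf A_t$ of $\mathsf A$, one for each $t\in J$. Identify the following vertices across all copies:

1. each vertex $(u,y,j)$ with $u\to v$;
2. each active vertex $(u,y,y)$ with $u\ne v$ and $v\not\to u$;
3. for each $j$, the vertices $(v,t,j)$ of $\mathsf A_t$, $t\in J$, which become a single vertex $p_j$.

Every other vertex belongs to one copy only. The edges are those of the copies. Note that $p_j$ is active in $\mathsf A_j$ and passive in the other copies.

**Lemma 11.** *The gadget $\mathsf B_v$ is square-free, and it can be ordered so that each $\mathsf A_t$ is an embedded copy of $\mathsf A$.*

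*Proof.* We first check that the copies agree on every pair of shared vertices.

- Vertices of kinds 1 and 2 have the same names in all copies, so the copies agree on pairs of them.
- Each pair $p_jp_{j'}$ is blue in every copy.
- A shared active vertex $(u,y,y)$ of kind 1 or 2 has $u\ne v$ and $v\not\to u$. It is joined to $p_j$ in red, whether $p_j$ is active or passive.
- A shared passive vertex of kind 1 has $u\to v$. It is not joined to $p_j$, whether $p_j$ is active or passive.

So every copy is an induced subgraph with the correct colors.

Next, order the vertices first by their first and third coordinates $(u,j)$. For $u\neq v$, order each group by $y$. In the group $(v,j)$, put first the vertices $(v,y,j)\in\mathsf A_t$ with $y<t$, then $p_j$, and then those with $y>t$, ordering each part by $y$. Break the remaining ties by $t$. This induces the correct order on each copy.

Finally, suppose that there is a square. Write $\Pi=\{p_j:j\in J\}$. A blue edge that is not inside $\Pi$ is disjoint from $\Pi$, and it has an endpoint that is passive in every copy containing it. Two such endpoints are never joined in red. So one blue edge of the square, say $pp'$, lies inside $\Pi$.

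The other blue edge does not lie inside $\Pi$, since $\Pi$ spans no red edge. Let $r$ be its always passive endpoint, and take a copy containing $r$. This copy contains $p$ and $p'$, and at least one of them is passive there. That vertex is not joined to $r$ in red, a contradiction. ∎

Let $\mathsf B$ be the disjoint union of the gadgets $\mathsf B_v$, ordered one after another. Given $R$, let $\mathsf C$ be the graph from Theorem 10.

### 5.3 Samples that cannot be compressed

For $v\in V$, let $W(v)$ be the set of vertices $u\ne v$ that cannot be reached from $v$ by a directed path of length at most two. For an embedding $e:\mathsf A\to\mathsf C$ and a role $(v,y)$, define the *point*
$$x_e(v,y)=\Big(v,\ \big(e(v,y,j)\big)_{j\in J},\ \big(e(u,j,j)\big)_{u\in W(v),\,j\in J}\Big).$$
Thus a point lists the vertices of its own role, and it records the active vertices that belong to $W(v)$. It does not record $y$. The domain consists of all these points. Each embedding $e$ gives a sample of $m_s=|V||J|$ examples,
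$$S_e=\{(x_e(v,y),\,y):v\in V,\ y\in J\}.$$

For a point $x=(v,(p_j)_{j\in J},\dots)$, define its *type* under $e$ by
$$\tau_e(x)=\begin{cases}j&\text{if }p_j=e(v,j,j),\\ \star&\text{if there is no such }j.\end{cases}$$
There is at most one such $j$, because the $p_j$ are joined in blue while active vertices are joined in red. Also $\tau_e(x_e(v,y))=y$, so $\tau_e$ is consistent with $S_e$.

**Lemma 12.** *There are no points $x,x'$ and labels $a\ne b$, $a'\ne b'$ in $J$ such that $(\tau_e(x),\tau_e(x'))$ takes all four values in $\{a,b\}\times\{a',b'\}$ as $e$ varies.*

*Proof.* Suppose that there are. Let $p,p'$ be the vertices of the role of $x$ indexed by $a,b$, and let $r,r'$ be those of $x'$ indexed by $a',b'$. The pairs $pp'$ and $rr'$ are blue. Each pair in $\{p,p'\}\times\{r,r'\}$ is active under a common embedding, so its two vertices are equal or joined in red.

They cannot be equal. For instance, if $p=r$, then the pair $p'r$ would be blue. So the four vertices form a square in $\mathsf C$, a contradiction. ∎

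**Lemma 13.** *Suppose that a compressor keeps at most $s$ examples of each $S_e$ and uses side information from a set $Q$, where $2^{m_s}|Q|\le R$. Then there are a point $x$ and embeddings $e_t$, $t\in J$, such that the samples $S_{e_t}$ have the same code and $(x,t)\in S_{e_t}$ for all $t$.*

*Proof.* Color $e$ by the set of roles whose examples are kept from $S_e$, together with the side information. By Theorem 10, some copy of $\mathsf B$ is monochromatic. The roles kept in its color have their first coordinates in a set $U\subseteq V$ with $|U|\le s$. Choose $v$ with $u\to v$ for all $u\in U$. Let $e_t$ be the embedding onto $\mathsf A_t$ in this copy of $\mathsf B_v$.

For $u\in U$ and $y\in J$, we claim that $x_{e_t}(u,y)$ does not depend on $t$. The vertices of its role are shared, being of kind 1. If $u'\in W(u)$, then $u'\ne v$ because $u\to v$. Also $v\not\to u'$, since otherwise $u\to v\to u'$ would be a path. So the recorded vertices are shared, being of kind 2. The samples $S_{e_t}$ therefore have the same kept examples and the same side information.

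The point $x=x_{e_t}(v,t)$ does not depend on $t$ either. The vertices of its role are the $p_j$, and its recorded vertices are of kind 2. Its label in $S_{e_t}$ is $t$. ∎

### 5.4 Proof of Theorems A and B

Let $J=B_\rho(c)$ be a ball that is not $g'$-attainable, with $\rho=1$ for Theorem B and $\rho=2$ for Theorem A. Use the tournaments (D1) if $\rho=1$, and the digraphs (D2) with $\ell=4$ if $\rho=2$.

Define a parent map $\pi:J\to J$. If $y\in B_1(c)$, let $\pi(y)=c$. Otherwise, let $\pi(y)$ be a common neighbor of $y$ and $c$. The pairs $\{y,\pi(y)\}$ with $y\ne c$ form a tree $T$ on $J$. Its edges belong to the coin graph, so its cliques are $g$-attainable.

For each embedding $e$, define the total function
$$f_e(x)=\begin{cases}\tau_e(x)&\text{if $x$ occurs in }S_e,\\ \pi(\tau_e(x))&\text{if $x$ does not occur in $S_e$ and }\tau_e(x)\ne\star,\\ c&\text{if }\tau_e(x)=\star.\end{cases}$$
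Then $f_e$ is consistent with $S_e$. Carry out the construction for every pair $(s,R)$, on disjoint domains. Extend each $f_e$ by the label $c$ outside its own domain, and let $\mathcal F$ be the class of all these functions.

**Lemma 14.** $d_T(\mathcal F)=O(\log k)$.

*Proof.* Let $a,b\in J$ be distinct and nonadjacent in $T$, with $b\ne c$. Consider an $\{a,b\}$-cube of size $n$. The constant labeling $b$ is realized on it, so it lies in the domain of a single pair $(s,R)$. Every labeling that uses a label other than $c$ is realized by a function $f_e$ of that pair.

*Case 1: $a\ne c$.* Each of the $2^n$ labelings comes from an embedding whose types on the cube all lie in $J$. A type $y$ produces only the labels $y$ and $\pi(y)$, which are equal or adjacent in $T$. So no type produces both $a$ and $b$, and we obtain $2^n$ distinct vectors of types.

By Lemma 12, these vectors form a class of Natarajan dimension at most $1$. Natarajan's lemma [1989] states that a class of Natarajan dimension $D$ on $n$ points with $k$ labels has at most $n^Dk^{2D}$ members. Hence $2^n\le nk^2$, and $n=O(\log k)$.

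*Case 2: $a=c$.* Then $b$ is at distance two from $c$, so $\rho=2$. We show that $n\le1$. The label $b$ is not a value of $\pi$. Therefore $f_e(x)=b$ only if $x=x_e(v,b)$ for some $v$.

Suppose that the cube contains two points $x\ne x'$. Take $e$ with $f_e(x)=f_e(x')=b$. Then $x=x_e(v,b)$ and $x'=x_e(u,b)$ with $u\ne v$. The digraph has no cycle of length at most four, so $v\in W(u)$ or $u\in W(v)$. By symmetry, assume that $v\in W(u)$.

Let $e'$ be any embedding with $f_{e'}(x')=b$. Then $x'=x_{e'}(u,b)$, and comparing the recorded vertices gives $e'(v,b,b)=e(v,b,b)$. Hence $\tau_{e'}(x)=b$, and so $f_{e'}(x)\in\{b,\pi(b)\}$. Neither of these labels is $c$. The labeling $x\mapsto c$, $x'\mapsto b$ is therefore not realized, a contradiction. ∎

By Lemmas 14 and 7(2), the class $\mathcal F$ is $g$-learnable. Now consider any $g'$-compression scheme for $\mathcal F$, and suppose that it keeps at most $s$ examples from every sample of size $m_s$. Apply Lemma 13 to the pair $(s,R)$ with $R=2^{m_s}|Q_{m_s}|$. The list reconstructed at $x$ from the common code contains every $t\in J$. So $J$ is $g'$-attainable, a contradiction.

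The kernel size at $m_s$ thus exceeds $s$, for every $s$. This proves the negative part of Theorem A. When $\rho=1$, we have $m_s=O(ks^22^s)$ by (D1), and Theorem B follows. ∎

*Proof of Corollary 5.* For the 0-1 loss we have $V_J=1-1/|J|$. At $z=1/2$ the coin graph is complete, so $B_1(c)=\mathcal Y$. At $z'=1-1/(k-1)$ the attainable sets are the proper subsets of $\mathcal Y$. Apply Theorem B. By Lemma 7(2), the class constructed there is learnable with lists that are cliques of a tree, and these have size at most two. ∎

*Proof of Corollary 6.* Take $|J|=2$ and the tournaments (D1). Consider the partial functions $\tau_e$ over all pairs $(s,R)$, each undefined outside its own domain. By Lemma 12 they have VC dimension at most $1$, and Lemma 13 gives the lower bound as above. ∎

## A Related Work

**Generalized boosting.** Attainable sets, and the equivalence between weak learners and list learners, are due to Bressan et al. [2025a]. Their later work characterizes learnability by cube dimensions [2025b] and treats general sets of binary error guarantees [2026].

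**Positive results on compression.** Section 4 adapts the scheme of Moran and Yehudayoff [2016]. Its closest predecessors are the real-valued schemes of Hanneke et al. [2019] and Aiyer et al. [2026], which also involve a dual dimension and a loss of scale. For binary classes of VC dimension $d$, Cai et al. [2026] recently obtained size $O(d^2\log^2d)$.

David et al. [2016] showed that learnability always implies bounded compression if only the *average* loss on the sample has to be approximated. Definition 2 instead requires the guarantee on every example, as classical compression does.

**Negative results on compression.** Alon et al. [2021] derived the first incompressible learnable class from counterexamples to the Alon–Saks–Seymour conjecture. Pabbaraju [2024] transferred their result to infinite label spaces, and later obtained the optimal bound $\Omega(d\log m)$ [2026a, 2026b]. Corollary 6 has the same rate in $m$, and what it adds is unrestricted side information.

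Hanneke et al. [2024] found a 2-list learnable class on three labels with no bounded 2-list compression. They also ruled out longer lists, using larger label spaces. Corollary 5 uses the fewest labels possible for each list size and attains the optimal rate.

David et al. [2016] used Ramsey's theorem to rule out exact agnostic compression for regression. We are not aware of an earlier use of structural Ramsey theory or dominated digraphs in lower bounds for compression.
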